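\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\begin{document}

\begin{center}
{\large\bf WIDE CORRELATORS IN REGULAR ONE-CUT NON-GAUSSIAN ENSEMBLES WITH A SOURCE, A SECOND MATRIX OR BROKEN TIME REVERSAL}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove the $1/N$-expansion of the wide connected correlators to all orders in three families: orthogonal, unitary and symplectic ensembles with an external source having finitely many distinct eigenvalues, the corresponding two-matrix models, and the crossovers from the orthogonal and symplectic ensembles to the unitary one. The potentials are confining polynomials of degree at least four. They need not be convex, and no coupling has to be small. We assume that the limiting densities are positive inside a single interval with square root edges, and that the spectral curve has no real singular point. We calculate the two-level correlator in closed form and prove a central limit theorem. For the crossover with the double well $x^4/4-tx^2/2$, $t\le\sqrt2$, we verify the assumptions at every strength of the symmetry breaking.
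\end{abstract}

\section{Introduction}

The wide two-level correlator of a one-cut invariant ensemble depends on the potential only through the edges of the spectrum \cite{AJM,BZ}. Itoi \cite{I} derived this from the loop equation in the orthogonal and symplectic classes. He also gave a recursion for the higher orders, in which unphysical poles are removed at each step. For regular potentials these results are now theorems \cite{J,BG}. They concern exactly invariant ensembles, whose eigenvalues form a log-gas. This description is lost when we add a deterministic source, a second matrix, or a field which breaks time reversal. For real and quaternion matrices, no determinantal formula is available to replace it.

In this paper we treat these three perturbations at finite strength and without convexity. Let $V_1,V_2$ be real polynomials of even degree at least four with positive leading coefficients. We consider the weights
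\begin{align*}
\text{(S)}\quad&\exp\left(-\tfrac{\beta N}2\tr[V_1(M)-MB]\right)dM,\\
\text{(T)}\quad&\exp\left(-\tfrac{\beta N}2\tr[V_1(M)+V_2(B)-MB]\right)dM\,dB,\\
\text{(C)}\quad&\exp\left(-N\tr[V_1(M)-\tfrac12MM^\natural]\right)dM .
\end{align*}
In (S) and (T) the matrices are $N\times N$ real symmetric, hermitian or quaternion self-dual, for $\beta=1,2,4$, with $\tr1=N$. In (S) the source $B$ is fixed. It has eigenvalues $b_1<\dots<b_r$ with multiplicities $n_jN$, where $b_j$ and $n_j>0$ do not depend on $N$.

In (C) the matrix $M$ is hermitian, and $M^\natural$ is its transpose or, for even $N$, its symplectic dual. There we put $B=M^\natural$, $V_2=V_1$ and $\beta=2$. Up to a rescaling of $M$, this is the non-gaussian version
\begin{equation}
\exp\left(-N\tr V_0(M)-\tfrac{cN}4\tr(M-M^\natural)^2\right)dM,\qquad c>0,
\label{cross}
\end{equation}
of the Pandey--Mehta ensemble \cite{PM}. It becomes unitary at $c=0$, and orthogonal or symplectic as $c\to\infty$.

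The eigenvalue distributions of $M$ and $B$ converge to measures $\mu_1,\mu_2$ which do not depend on $\beta$ (Section 2). Put
\[
G_i(x)=\int\frac{d\mu_i(\lambda)}{x-\lambda},\qquad Y=V_1'-G_1,\qquad X=V_2'-G_2 .
\]
In (T) and (C) let $Q=V_2'$ and $\epsilon=1$. In (S) let $Q(y)=\prod_j(y-b_j)$ and $\epsilon=0$, and omit $X$. Write $d_1=\deg V_1'$ and $d_2=\deg Q$. We shall see that there is a unique polynomial $P$, of degree less than $d_1$ in $x$ and less than $d_2$ in $y$, such that
\begin{equation}
E(x,y)=(V_1'(x)-y)(Q(y)-\epsilon x)-P(x,y)+\epsilon
\label{curve}
\end{equation}
vanishes at $y=Y(x)$. The spectral curve is $E=0$. We call the ensemble \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] The measure $\mu_1$, and in (T) also $\mu_2$, is supported on an interval $I_i$. It has a density $\rho_i$ which is positive in the interior and vanishes like a square root at both ends.
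\item[(R2)] There is no $(x,y)\in\R^2$ with $E=E_x=E_y=0$.
\end{itemize}
For (S) with $B=0$, these say that there is one cut and that the polynomial called $M(z)$ in \cite{I} has no real zero. This is the setting of \cite{J}.

Let $R_1(x)=(x-M)^{-1}$ and $R_2(x)=(x-B)^{-1}$. The connected correlators are
\[
W_{i_1\cdots i_l}(x_1,\dots,x_l)=N^{l-2}\langle\tr R_{i_1}(x_1)\cdots\tr R_{i_l}(x_l)\rangle_c .
\]

\begin{theorem}
Let the ensemble {\rm(S)}, {\rm(T)} or {\rm(C)} be regular.

{\rm(a)} For every $K$, each correlator has an expansion $W=\sum_{n=0}^{K-1}N^{-n}W^{(n)}+O(N^{-K})$, uniformly on compact subsets of $(\C\setminus\R)^l$.

{\rm(b)} The spectral curve is irreducible and rational. Let $z,z'$ be the values of a global coordinate at $(x,Y(x))$ and $(x',Y(x'))$. In {\rm(S)} and {\rm(T)},
\begin{equation}
W^{(0)}_{11}(x,x')\,dx\,dx'=\frac2\beta\left(\frac{dz\,dz'}{(z-z')^2}-\frac{dx\,dx'}{(x-x')^2}\right).
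\label{WST}
\end{equation}
In {\rm(C)} the coordinate can be chosen so that $y(z)=x(1/z)$, and then
\begin{equation}
W^{(0)}_{11}(x,x')\,dx\,dx'=\left(\frac{dz\,dz'}{(z-z')^2}-\frac{dx\,dx'}{(x-x')^2}\right)+\frac{dz\,dz'}{(zz'-1)^2}.
\label{WC}
\end{equation}

{\rm(c)} For real $f\in C_c^\infty(\R)$, the variable $\tr f(M)-N\int f\,d\mu_1$ converges in law to a gaussian variable.
\end{theorem}

\begin{theorem}
Let $V_0(x)=x^4/4-tx^2/2$ with $t\le\sqrt2$. Then the crossover ensembles \eqref{cross} are regular for every $c>0$. So are the two-matrix models with $V_1=V_2=V_0+cx^2/2$ and coupling $c\tr MB$, for $\beta=1,2,4$.
\end{theorem}

Thus the potentials enter the two-level correlator only through one rational function $x(z)$. In (S) it has the form $z+\sum_jt_j/(z-z_j)$ with $t_j>0$, as for a gaussian ensemble with a renormalized source. For $r=1$, eq.~\eqref{WST} is Itoi's formula. The two parts of \eqref{WC} play the roles of the diffuson and the cooperon. They coincide when $x=\gamma(z+1/z)$, which reproduces the factor two between the orthogonal and unitary ensembles.

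As formal series, the hermitian cases of (S) and (T), including \eqref{WST}, are well known \cite{DKK,E1,E2,EO}. Formal loop equations for general $\beta$ are studied in \cite{BEMP}. Rigorous results exist for the leading order \cite{GZ,G}, for fluctuations at weak coupling \cite{GMS,FG}, and for special hermitian models through Riemann--Hilbert problems \cite{BDK,DKM}. Fluctuations in the crossover have been studied for Wigner and gaussian matrices \cite{He,Ca}. To our knowledge, formula \eqref{WC} is new for non-gaussian potentials. We also know of no earlier proof of the expansion with non-convex potentials at finite coupling for $\beta=1,4$ or in the crossover.

We use the elimination of Eynard \cite{E1}, but for each configuration rather than on average. This leaves finitely many unknown random coefficients. As in \cite{I,J}, we fix them by the absence of poles off the real axis. The main difficulty is that the spectral curve has many sheets which no resolvent sees, and we must show that the visible conditions suffice. We do this by counting intersections of the curve with real lines, an idea suggested by the complex Burgers equation \cite{Ma,KO}.

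\section{The loop equation}

Write $\tau=N^{-1}\tr$ and $f[u,v]=(f(u)-f(v))/(u-v)$. Let $\pi_N$ be the random probability measure on $\R^2$ defined by
\[
\int f(\lambda)g(\xi)\,d\pi_N=\tau(f(M)g(B)).
\]
Its marginals $\mu_i^N$ are the eigenvalue distributions, with green functions $G_i^N$. Let $\psi(\lambda,\xi)$ be a finite sum of products $f(\lambda)g(\xi)$ of rational functions without real poles. We define
\[
S_1(\psi)=\int(V_1'(\lambda)-\xi)\psi\,d\pi_N-\iint\frac{\psi(\lambda,\xi)-\psi(\lambda',\xi)}{\lambda-\lambda'}\,d\pi_N(\lambda,\xi)\,d\mu_1^N(\lambda').
\]
In (T) and (C) we define $S_2$ by exchanging the two matrices. In (S) we put $S_2=0$.

Integrate by parts in the direction $f(M)g(B)$, projected on the complexified symmetry class. This gives the loop equation
\begin{equation}
\langle S_i(\psi)F\rangle=\frac1N\langle\pi_N(T_i\psi)F\rangle+\frac2{\beta N^2}\langle\nabla^i_\psi F\rangle ,
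\label{loop}
\end{equation}
where $\nabla^i_\psi$ is the derivative in that direction with respect to the $i$th matrix. The twisted contractions give
\[
T_1\psi=\Big(\frac2\beta-1\Big)\partial_\lambda\psi\ \ \text{in (S), (T)},\qquad
T_1\psi=\pm\frac{\psi(\lambda,\lambda)-\psi(\lambda,\xi)}{\lambda-\xi}\ \ \text{in (C)},
\]
and symmetrically for $T_2$. In (C) the upper sign belongs to the transpose. There, a term $f(M)g_1(B)\,\delta M^\natural g_2(B)$ contributes $\pm N^{-1}\tau(f(M)g_1(B)g_2(M))$ to the divergence. By cyclicity this is again an integral against $\pi_N$. On the green functions we have
\begin{equation}
\nabla^1_\psi G_1^N(x')=\pi_N\Big(\frac{\psi}{(x'-\lambda)^2}\Big),\qquad
\nabla^2_\psi G_2^N(x')=\pi_N\Big(\frac{\psi}{(x'-\xi)^2}\Big).
\label{insert}
\end{equation}
In (T) the cross derivatives vanish. In (C) we have $G_1^N=G_2^N$, so both formulas apply to the same function. We write $\|\cdot\|_p$ for the $L^p$ norm in the ensemble.

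\begin{lemma}\label{small}
The moments $\langle\tau(M^{2k})+\tau(B^{2k})\rangle$ are bounded in $N$, and $\|S_i(\psi)\|_p\le C_p/N$ for every $p$. If the poles of $\psi$ vary in a bounded set, at distance at least $\eta$ from $\R$, then $C_p=O(\eta^{-C_0})$ with $C_0$ independent of $p$.
\end{lemma}

\begin{proof}
Take $\psi=\lambda^{2k-1}$ and $F=1$. Since $d_1\ge3$, H\"older's inequality gives
\[
\langle\tau(M^{2k+2})\rangle\le C_k\langle1+\tau(M^{2k})+\tau(B^{2k})\rangle .
\]
Either $B$ obeys the same bound or it is deterministic. Young's inequality absorbs the right hand side. Hence every normalized trace of a word in $M$, $B$ and their resolvents is bounded in every $L^p$.

Put $\hat S=S_i(\psi)-N^{-1}\pi_N(T_i\psi)$. Following \cite{BMP}, take $F=\hat S^{p-1}\overline{\hat S}{}^{\,p}$. The derivatives of $\hat S$ and of its conjugate are polynomials in such traces, with a fixed number of resolvents. Therefore
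\[
\|\hat S\|_{2p}^{2p}\le C\eta^{-2C_0}N^{-2}\|\hat S\|_{2p}^{2p-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{conc}
There are measures $\mu_1,\mu_2$, independent of $\beta$, such that $\mu_i^N$ leaves any given weak neighbourhood of $\mu_i$ with probability $O(e^{-aN^2})$, for some $a>0$. The ensemble {\rm(C)} has the same $\mu_1$ as {\rm(T)} with $V_2=V_1$.
\end{lemma}

\begin{proof}
We follow \cite{G}. Put ${\cal L}(\mu)=\iint\log|\lambda-\lambda'|\,d\mu\,d\mu$. We use the following result on spherical integrals, proved in \cite{GZ,G} and, including $\beta=4$, in \cite{HM}. If diagonal matrices $\Lambda,\Xi$ have bounded norms and limiting distributions $\mu,\nu$, then
\[
\frac2{\beta N^2}\log\int e^{\frac{\beta N}2\tr\Lambda O\Xi O^*}dO\longrightarrow{\cal I}(\mu,\nu),
\]
and the limit is independent of $\beta$. For measures of finite logarithmic energy, $-{\cal I}(\mu,\nu)-\frac12{\cal L}(\mu)-\frac12{\cal L}(\nu)$ equals, up to affine terms,
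\[
\inf\frac12\int_0^1\!\!\int\Big(\frac{j^2}\rho+\frac{\pi^2}3\rho^3\Big).
\]
The infimum runs over solutions $(\rho,j)$ of the continuity equation which lead from $\mu$ to $\nu$. This is a convex function of $(\mu,\nu)$.

Consider the set where $\int\lambda^4d\mu+\int\xi^2d\nu\le K$. It is compact for the Wasserstein distances of order $2$ in $\mu$ and $4/3$ in $\nu$. By H\"older's inequality, the normalized logarithm of the spherical integral is Lipschitz for these distances, uniformly in $N$. So the convergence is uniform on this set, and the convexity extends to it by truncation. By the growth of the potentials, its complement has probability at most $e^{-a_KN^2}$ with $a_K\to\infty$.

Varadhan's lemma and \cite{BAG} now give a large deviation principle with speed $N^2$. In (T) the rate function is, up to a factor and a constant,
\[
\int V_1\,d\mu+\int V_2\,d\nu-{\cal L}(\mu)-{\cal L}(\nu)-{\cal I}(\mu,\nu).
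\]
Since $-{\cal L}$ is strictly convex, the minimizer is unique. In (S) we fix $\nu$ and drop the terms which depend on $\nu$ alone. The convexity of $-{\cal I}-\frac12{\cal L}$ in $\mu$ follows by approximating $\nu$.

In (C) we write $e^{\frac N2\tr MM^\natural}$ as a constant times
\[
e^{-\frac N2\tr M^2}\int_{A=A^*=A^\natural}e^{N\tr(AM-A^2/4)}dA .
\]
The rate function for the spectra of $M$ and $A$ is
\[
J(\mu,\nu)=\int\Big(V_1+\frac{\lambda^2}2\Big)d\mu+\int\frac{\xi^2}4d\nu-{\cal L}(\mu)-\frac12{\cal L}(\nu)-{\cal I}(\mu,\nu).
\]
It is the sum of a convex function and $-\frac12{\cal L}(\mu)$, so all minimizers have the same $\mu$. Finally, decouple $\tr(M+B)^2$ in the hermitian model (T) with a hermitian matrix $A$. This gives the rate $J(\mu_1,\nu)+J(\mu_2,\nu)$, which proves the last claim.
\end{proof}

Next we eliminate the mixed traces. For a measure $\pi$ on $\R^2$, put
\begin{gather*}
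U=\int\frac{d\pi}{(x-\lambda)(y-\xi)},\qquad
U_1=\int\frac{Q[y,\xi]}{x-\lambda}\,d\pi,\qquad
U_2=\int\frac{V_1'[x,\lambda]}{y-\xi}\,d\pi,\\
P=\int V_1'[x,\lambda]\,Q[y,\xi]\,d\pi,\qquad H=1-U,\\
E_1=\epsilon x-Q(y)+U_1,\qquad E_2=y-V_1'(x)+U_2 .
\end{gather*}
Define $E$ by \eqref{curve}. A superscript $N$ indicates $\pi=\pi_N$. Using $\xi Q[y,\xi]=yQ[y,\xi]-Q(y)+Q(\xi)$, we find the exact identities
\begin{align}
e_1&:=S_1\Big(\frac{Q[y,\xi]}{x-\lambda}\Big)+S_2\Big(\frac1{x-\lambda}\Big)=E^N-(y-Y^N(x))E_1^N,\label{e1}\\
e_2&:=S_2\Big(\frac{V_1'[x,\lambda]}{y-\xi}\Big)+S_1\Big(\frac1{y-\xi}\Big)=E^N-(x-X^N(y))E_2^N,\label{e2}\\
e_3&:=S_1\Big(\frac1{(x-\lambda)(y-\xi)}\Big)=(y-Y^N(x))H^N-E_2^N.\label{e3}
\end{align}
In (S) we used $Q(B)=0$, and \eqref{e2} is omitted. Note that $e_1$ is a polynomial in $y$ and $e_2$ is a polynomial in $x$.

By Lemmas \ref{small} and \ref{conc} there is a sequence of configurations along which the $e_a$ tend to zero and $\pi_N$ converges, with all moments, to a measure $\pi$ with marginals $\mu_1,\mu_2$. From now on, symbols without a superscript refer to $\pi$. Put $Z=x-X(y)$ in (T) and (C), and $Z=-Q(y)$ in (S). Then
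\begin{equation}
E=(y-Y(x))E_1=ZE_2=(y-Y(x))\,Z\,H .
\label{factor}
\end{equation}
In particular $E(x,Y(x))=0$. For $i<d_1$ and $k<d_2$, the functions $x^iY(x)^k$ have distinct orders $i+d_1k$ as $x$ tends to infinity along the imaginary axis. Hence $P$ is determined by $\mu_1$, as stated in the introduction. By \eqref{factor}, $\pi$ is unique as well.

\section{Large $N$ limit}

Throughout this section the ensemble is regular. In (S), all statements about $\Sigma_2$, $\Gamma_2$, $D_2$ and $e_2$ are to be omitted. The curve of (C) is a special case of that of (T).

\subsection*{The spectral curve}

The polynomial $E$ has degree $d_2+1$ in $y$, with a constant leading coefficient. For large $|x|$, eq.~\eqref{factor} exhibits all its roots. One is $Y(x)$. In (T) the others are the $d_2$ large solutions of $X(y)=x$. In (S) they are $b_j+n_j/x+O(x^{-2})$. These roots are distinct, so $E$ has no repeated factor.

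Let ${\cal C}$ be the compact Riemann surface of $E=0$, which we do not yet know to be connected. The maps $x\mapsto(x,Y(x))$ on $\hat\C\setminus I_1$ and $y\mapsto(X(y),y)$ on $\hat\C\setminus I_2$ define two open discs $\Sigma_1,\Sigma_2\subset{\cal C}$. We call them the physical sheets, and denote their points at infinity by $\infty_1,\infty_2$. In (S), $x$ has further simple poles $w_1,\dots,w_r$, with $y(w_j)=b_j$. The functions $x,y$ have no other poles.

\begin{lemma}\label{geom}
The surface ${\cal C}$ is a sphere. A singular point of the affine curve $E=0$ has at most one preimage outside $\Sigma_1\cup\Sigma_2$, and $(x,y)$ is an immersion at that preimage.
\end{lemma}

\begin{proof}
\emph{Step 1: the boundaries of the physical sheets.}
The algebraic function $Y$ has continuous boundary values $Y_\pm$ on $I_1$, with $\im Y_\pm=\pm\pi\rho_1$. Over the interior of $I_1$ they trace two open arcs $\Gamma_1^\pm$. At an end of $I_1$ the point $(x,Y)$ is real, hence nonsingular by (R2). So the two arcs meet there. By (R1), $x$ has a simple critical point at each of these two \emph{edge points}. Thus $\Gamma_1=\partial\Sigma_1$ is a Jordan curve, and so is $\Gamma_2=\partial\Sigma_2$.

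If $\Sigma_1$ met $\Sigma_2$, we would have $X(Y(x))=x$ on an open set, and \eqref{factor} would give a repeated root. At a point of $\Gamma_1\cap\Gamma_2$ both coordinates would be real. It would be an edge point of both sheets, so $dx=dy=0$ there, contrary to (R2). Hence the closed discs are disjoint. Let $\Omega$ be their complement. The function $y$ is bounded on $\Omega$, and so is $x$ in (T).

\emph{Step 2: on $\Omega$, if $x$ is real then $y$ is real.}
Suppose $x$ is real and $y$ is not. Moving along $\im x=0$, we may assume that $x$ avoids any given null set. In particular the roots of $E(x,\cdot)$ are simple. Since the point is not in $\Sigma_2$, we have $Z\ne0$, and so $E_2(x,y)=0$.

If $x\notin I_1$, then $x-\lambda$ has a fixed sign on the support of $\pi$. Thus $\im H\ne0$, and $E_2=(y-Y(x))H\ne0$, a contradiction.

If $x\in I_1$, we take the jump of $H=E_2/(y-Y)$ across the cut. Stieltjes inversion gives, for almost every $x$ and all non-real $y$,
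\[
E_2(x,y)=(y-Y_+(x))(y-Y_-(x))\int\frac{\pi(d\xi\mid\lambda=x)}{y-\xi}.
\]
The integral has a nonzero imaginary part. So $y=Y_\pm(x)$ and the point lies on $\Gamma_1$, again a contradiction.

It follows that near $\Gamma_1^\pm$ the set $\im x=0$ is the arc itself. Hence $dx\ne0$ on $\Gamma_1^\pm$. Symmetrically, $dy\ne0$ on $\Gamma_2^\pm$.

\emph{Step 3: signs.}
Take a component of $\{w\in\Omega:x(w)\notin\R\cup\{\infty\}\}$. By Step 2, the bounded harmonic function $\im y$ vanishes on its boundary, except on $\Gamma_1^\pm$. Since $y$ is not constant, the component borders one of these arcs. Each arc borders exactly one component, and $\im x$ changes sign across it. So there are exactly two components $\Omega^\pm$, and the maximum principle gives
\begin{equation}
\pm\im y>0,\qquad\pm\im x<0\qquad\text{on }\Omega^\pm .
\label{sign}
\end{equation}
In particular ${\cal C}$ is connected.

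Put $L=\Omega\setminus(\Omega^+\cup\Omega^-)$. By Step 2 and (R2), this is the fixed set of complex conjugation in $\Omega$, so it is a smooth curve. By \eqref{sign}, $y$ is strictly monotone along $L$, and so is $x$ between its poles. As $y$ is bounded, $L$ contains no closed loop. It therefore consists of arcs which end at edge points, with one end at each.

In (S) there is a single arc, and it contains all the $w_j$. In (T) there are two arcs. The function $x$ increases along the one which leaves the right end of $I_1$, so that arc cannot return to the left end. Hence both arcs join $\Gamma_1$ to $\Gamma_2$. In either case the boundary of $\Omega^+$ is one closed curve.

\emph{Step 4: real lines.}
Let $k>0$ and $s\in\R$. We claim that $F=x+ky-s$ has at most one zero in $\Omega^+$, counted with multiplicity. By Rouch\'e's theorem we may assume that $F\ne0$ at the edge points. On $\Gamma_i$ the function $F$ is real only at the two edge points, so its winding number there is $0$ or $\pm1$.

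In (T), $F$ therefore has at most two zeros in $\Omega$. In (S) it has $r$ poles and at most $r+1$ zeros. At least $r-1$ of these lie on $L$, between consecutive poles. The zeros off $L$ come in conjugate pairs, which proves the claim.

By \eqref{sign}, each $w\in\Omega^+$ is a zero of such a function, with $k=-\im x(w)/\im y(w)$. Hence $(x,y)$ is an injective immersion on $\Omega^+$, and $w\mapsto(k,s)$ embeds $\Omega^+$ in the plane. A planar surface with one boundary curve is a disc. So $\Omega$ is a disc in (S) and an annulus in (T), and ${\cal C}$ is a sphere.

Finally, a singular point is not real, by (R2). Its preimages outside $\Sigma_1\cup\Sigma_2$ lie on $\Gamma_1^\pm$ if $x$ is real, on $\Gamma_2^\pm$ if $y$ is real, and in $\Omega^\pm$ otherwise. On each of these three sets $(x,y)$ is an injective immersion.
\end{proof}

\subsection*{Elimination of unphysical poles}

Write $\delta$ for a random quantity minus its limit. We call a polynomial \emph{admissible} if its degrees are less than $d_1$ in $x$ and less than $d_2$ in $y$, and it has no term $x^{d_1-1}y^{d_2-1}$. In (S) we also require degree less than $d_1-1$ in $x$. The polynomial $\delta P$ is admissible, because $\pi_N$ and $\pi$ have the same mass, and in (S) the same second marginal.

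For a function $A(x,y)$ put
\[
\omega_A=\frac{A\,dx}{E_y}=-\frac{A\,dy}{E_x}.
\]
If $A$ is holomorphic, so is $\omega_A$ at the nonsingular points of the affine curve. On the physical sheets the denominators are
\[
D_1(x)=E_1(x,Y(x)),\qquad D_2(y)=E_2(X(y),y).
\]
Each has finitely many zeros.

\begin{lemma}\label{diff}
{\rm(i)} Let $A$ be holomorphic near a singular point. If $\omega_A$ is holomorphic at its preimages in $\Sigma_1\cup\Sigma_2$, then it is holomorphic at all its preimages.

{\rm(ii)} Let $A$ be admissible. Then $\omega_A$ is holomorphic at the poles of $x$ and $y$. If moreover $A(x,Y(x))/D_1(x)$ and $A(X(y),y)/D_2(y)$ have no poles off the real axis, then $A=0$.
\end{lemma}

\begin{proof}
(i) Let $g(x,y)$ be holomorphic near the point. The sum of $gA/E_y$ over the nearby roots $y$ equals $\oint gA\,dy/(2\pi iE)$, which is holomorphic in $x$. So the residues of $g\,\omega_A$ at the preimages add up to zero. By Lemma \ref{geom} at most one preimage can contribute, and some affine function of $(x,y)$ is a local coordinate there. Taking its powers for $g$ shows that the polar part vanishes.

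(ii) At $\infty_1$ we have $A=O(x^{d_1d_2-2})$, while $E_y$ has exact order $x^{d_1d_2}$. The point $\infty_2$ is symmetric. At $w_j$ we have $A=O(x^{d_1-2})$, while $E_y$ has exact order $x^{d_1}$. This proves the first claim.

By (R2), the real points of the physical sheets are nonsingular. So under the further hypothesis, (i) shows that $\omega_A$ is holomorphic on the whole sphere. Hence $\omega_A=0$, and $A(x,Y(x))=0$. The monomials $x^iY^k$ are independent, so $A=0$.
\end{proof}

We call the following quantities \emph{basic observables}, where $i<d_1$, $k<d_2$ and $x,y\notin\R$:
\[
\pi_N(\lambda^i\xi^k),\qquad\pi_N\Big(\frac{\xi^k}{x-\lambda}\Big),\qquad\pi_N\Big(\frac{\lambda^i}{y-\xi}\Big),\qquad U^N(x,y).
\]
The first three families are triangular linear combinations of the coefficients of $P^N,U_1^N,U_2^N$. Put
\begin{equation}
\tilde e_1=e_1+\delta G_1\delta U_1,\qquad\tilde e_2=e_2+\delta G_2\delta U_2,\qquad\tilde e_3=e_3+\delta G_1\delta U .
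\label{tilde}
\end{equation}
Subtracting their limits from \eqref{e1}--\eqref{e3}, we obtain
\begin{align}
-\tilde e_1&=\delta P+(y-Y(x))\,\delta U_1+E_1\,\delta G_1(x),\label{l1}\\
-\tilde e_2&=\delta P+(x-X(y))\,\delta U_2+E_2\,\delta G_2(y),\label{l2}\\
\tilde e_3&=(Y(x)-y)\,\delta U+H\,\delta G_1(x)-\delta U_2.\label{l3}
\end{align}

\begin{lemma}\label{inv}
For each basic observable $O$ we have $\delta O=\ell_O(\tilde e_1,\tilde e_2,\tilde e_3)$, where $\ell_O$ is a linear functional which depends only on the limiting data. It is given by finite measures with compact support off the real axis in the non-polynomial variables. Moreover, $\|\delta O\|_p\le C_p/N$ for every $p$. Both statements are locally uniform in the arguments of $O$.
\end{lemma}

\begin{proof}
Set $y=Y(x)$ in \eqref{l1} and $x=X(y)$ in \eqref{l2}. This gives
\begin{equation}
\delta G_1(x)=-\frac{(\delta P+\tilde e_1)(x,Y(x))}{D_1(x)},\qquad
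\delta G_2(y)=-\frac{(\delta P+\tilde e_2)(X(y),y)}{D_2(y)}.
\label{solve}
\end{equation}
The left hand sides are holomorphic off $\R$. Let $x_0$ be a non-real zero of $D_1$ of order $m$. On a small circle around it, for $0\le j<m$,
\begin{equation}
\oint(x-x_0)^j\frac{\delta P(x,Y(x))}{D_1(x)}dx=-\oint(x-x_0)^j\frac{\tilde e_1(x,Y(x))}{D_1(x)}dx .
\label{poles}
\end{equation}
The same holds at the non-real zeros of $D_2$. By Lemma \ref{diff}(ii), the left hand sides together define an injective linear map on the finite dimensional space of admissible polynomials. A left inverse of this map expresses $\delta P$.

Then \eqref{solve} gives $\delta G_i$ away from the zeros of $D_i$, and Cauchy's formula gives it near them. Polynomial division in \eqref{l1} and \eqref{l2} gives $\delta U_1$ and $\delta U_2$. Finally \eqref{l3} gives $\delta U$, by Cauchy's formula on a circle in $y$ which avoids $Y(x)$. In (S), every basic observable is already a linear combination of coefficients of $P^N$ and $U_1^N$.

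For the bound, let $K_i$ be a finite union of circles off $\R$ which avoids the zeros of $D_i$. We take it to contain the circles in \eqref{poles} and circles around the arguments of $O$. Measure polynomials by their coefficients, and put
\[
\Delta=|\delta P|+\sum_{i=1,2}\sup_{K_i}(|\delta G_i|+|\delta U_i|).
\]
The construction above gives
\[
\Delta\le C\sum_i\sup_{K_i}|e_i|+C\Delta\sum_i\sup_{K_i}|\delta G_i| .
\]
By Lemma \ref{conc}, the last term is at most $\Delta/2$ outside an event of probability $O(e^{-aN^2})$. That event is negligible by the moment bounds. By Lemma \ref{small} and Cauchy's formula, the first term is $O(1/N)$ in every $L^p$. Hence so is $\Delta$. Since $\delta U$ is bounded, $\tilde e_3$ is $O(1/N)$ too, and \eqref{l3} gives the bound on $\delta U$.
\end{proof}

\subsection*{The two-level correlator}

We now prove Theorem 1(b), first in (S) and (T). Take covariances with $N^2G_1^N(x')$, for a generic non-real $x'$. By Lemma \ref{inv}, the quadratic terms in \eqref{tilde} and the twisted term in \eqref{loop} contribute $O(1/N)$. By \eqref{insert}, the covariances of the $\tilde e_a$ converge. Hence those of all basic observables converge too.

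For $\tilde e_1$ and $\tilde e_2$ the limits are $2/\beta$ times
\[
-\partial_{x'}\frac{U_1(x',y)-U_1(x,y)}{x-x'}\qquad\text{and}\qquad\partial_{x'}H(x',y).
\]
We insert these in \eqref{solve}, and use $U_1=E_1+Q-\epsilon x$ and $H(x',y)=E_1(x',y)/(x'-X(y))$. The result is
\begin{equation}
\frac\beta2W^{(0)}_{11}(x,x')+\frac1{(x-x')^2}=\frac{A(x,Y(x))}{D_1(x)},\qquad
\frac\beta2W^{(0)}_{21}(y,x')=\frac{A(X(y),y)}{D_2(y)}.
\label{same}
\end{equation}
Both formulas contain the same function
\[
A(x,y)=A_0(x,y)+\partial_{x'}\frac{E_1(x',y)}{x-x'},
\]
where $A_0$ is admissible.

Let us locate the poles of $\omega_A$. The second term of $A$ is $O(y^{d_2}x^{-2})+O(y^{d_2-1}x^{-1})$ at $\infty_1,\infty_2$ and $O(x^{-1})$ at the $w_j$. So there is no pole at these points. The polynomial $E_1(x',\cdot)$ vanishes at all roots of $E(x',\cdot)$ except $Y(x')$, and this remains true as $x'$ varies. So the only pole over $x=x'$ lies in $\Sigma_1$. By \eqref{same} and Lemma \ref{diff}(i), there is no pole over a singular point.

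Thus $\omega_A$ has a single pole, with principal part $dx/(x-x')^2$. On a sphere this forces $\omega_A\,dx'=dz\,dz'/(z-z')^2$. This proves \eqref{WST}, by continuity for all $x'$. In (T) it also gives the mixed correlator
\begin{equation}
W^{(0)}_{21}(y,x')\,dy\,dx'=-\frac2\beta\frac{dz\,dz'}{(z-z')^2},\qquad z\in\Sigma_2,\quad z'\in\Sigma_1 .
\label{mixed}
\end{equation}
In (S), choose a real coordinate with $x=z+o(1)$ at $\infty_1$. Then $x=z+\sum_jt_j/(z-z_j)$, and $t_j>0$ by \eqref{sign}.

In (C), the limiting data and the functionals $\ell_O$ are those of the symmetric hermitian model (T). Both formulas in \eqref{insert} now act on $G_1^N(x')$. By linearity, the correlator is the sum $W^{(0)}_{11}+W^{(0)}_{12}$ of that model. The curve has the involution $(x,y)\mapsto(y,x)$, which exchanges $\infty_1$ and $\infty_2$. Place these points at $z=\infty$ and $z=0$, and scale $z$ so that the involution is $z\mapsto1/z$. Replacing $z'$ by $1/z'$ in $-dz\,dz'/(z-z')^2$ gives $dz\,dz'/(zz'-1)^2$. This proves \eqref{WC}.

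\section{Quartic ensemble and weak sources}

Here we prove Theorem 2. By Lemma \ref{conc} it suffices to treat the hermitian two-matrix model. We keep the coupling $c$ explicit, so that $cY=V_1'-G_1$ with $V_1'=x^3+(c-t)x$. Regularity is unaffected by the rescaling which removes $c$.

The known rational solution \cite{BK,E1} is
\begin{equation}
x(z)=\gamma\Big(z+\frac pz+\frac q{z^3}\Big),\qquad y(z)=x(1/z).
\label{quartic}
\end{equation}
The condition $V_1'(x)-cy=1/x+O(z^{-2})$ at $z=\infty$ reads
\begin{equation}
\gamma^2=cq,\qquad c^2q\,(p^2+3q^2-1)=1,\qquad t=c\,(1-p+3pq).
\label{param}
\end{equation}
Under this condition the irreducible equation of \eqref{quartic} has the form \eqref{curve}, after the rescaling \cite{E1,E2}. We first check that this algebraic solution satisfies (R1) and (R2) in the region
\begin{equation}
0<q<1,\qquad p>1+q .
\label{region}
\end{equation}

Write $z=\sqrt u\,e^{i\phi}$ and $v=3-4\sin^2\phi\in[-1,3]$. Then
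\[
\im x=\gamma u^{-3/2}(u^2-pu-qv)\sin\phi,\qquad
\im y=\gamma u^{-1/2}(qvu^2+pu-1)\sin\phi .
\]
The polynomial $u^2-pu-qv$ is negative at $u=1$. Its larger root therefore defines a smooth Jordan curve outside the unit circle. Outside this curve $\im x$ has the sign of $\im z$, so $x$ maps the exterior conformally onto the complement of an interval. Wherever $u^2-pu-qv=0$, we have
\begin{equation}
qvu^2+pu-1=(u^2-1)(1+qv).
\label{positive}
\end{equation}
This is positive on the Jordan curve. Since $x'(z)$ has simple zeros at its two real points, (R1) follows.

Eq.~\eqref{positive} also shows that $x$ and $y$ are never both real at a non-real $z$. For real $z$, both have the sign of $z$, and
\[
-u\frac d{du}\log\frac xy=\frac{qu^4+2pqu^3+(p^2+3q^2-1)u^2+2pqu+q}{(u^2+pu+q)(1+pu+qu^2)}>0 .
\]
So each real point of the curve has one preimage, at which $(x,y)$ is an immersion. This is (R2).

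It remains to show that \eqref{quartic} is the true large $N$ limit. Fix $c$, and solve \eqref{param} for $p>0$ and $t$ as functions of $q$. Let $(0,q_*)$ be the maximal interval on which \eqref{region} holds. As $q\to0$ we have $t\to-\infty$, and the rescaled model is a small convex perturbation of two independent gaussian matrices. Its limit is then the generating function of planar maps \cite{GMS}, which is given by \eqref{quartic} \cite[Chapter 8]{E2}.

Thus the set of $q$ at which the true and the algebraic curves agree is not empty. The true curve depends continuously on the parameters, because the minimizer in Lemma \ref{conc} is unique and the moments are locally bounded. So this set is closed in $(0,q_*)$.

To see that it is open, take $q_0$ in it. The ensemble at $q_0$ is regular. For $q$ near $q_0$, let $A$ be the difference of the two polynomials $P$. It is admissible, since both green functions behave as $1/x$. Subtract the two equations $E=0$. On the circles in \eqref{poles}, the difference of the two functions $Y$ is
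\[
\frac{A(x,Y(x))}{D_1(x)}+o(|A|)\qquad(q\to q_0),
\]
where $Y$ and $D_1$ are taken at $q_0$. This difference is holomorphic inside the circles, and the same argument applies on $\Sigma_2$. So the injective map in \eqref{poles} sends $A$ to a vector of size $o(|A|)$. Hence $A=0$ for $q$ close to $q_0$.

The ensemble is therefore regular for all $q\in(0,q_*)$. At $q_*$, either $p=1+q$, or $q=1$ and $p\ge2$. By \eqref{param} the corresponding values of $t$ are
\[
\frac{2+3q}{\sqrt{2+4q}}\qquad\text{and}\qquad\frac{1+2p}{\sqrt{p^2+2}} .
\]
Both exceed $\sqrt2$. So every $t\le\sqrt2$ is attained in $(0,q_*)$, and Theorem 2 is proved. Eqs.~\eqref{WC}, \eqref{quartic} and \eqref{param} give the two-level correlator throughout the crossover.

\medskip
We add a family of examples for (S). Suppose $V_1$, convex or not, is regular for the zero source. Then it is regular for the source $\theta B$, with any fixed $b_j,n_j$ and small $\theta>0$.

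Indeed, at $\theta=0$ the curve is $y^2-V_1'y+P^0(x)=0$. The polynomial $P^0=G_1Y$ is positive on $\R$: it equals $|G_1|^2$ on the cut, and outside it $Y-G_1$ has the sign of $G_1$ by (R2). For $\theta>0$ write
\[
E_2=y-V_1'(x)+\sum_j\frac{P_j(x)}{y-\theta b_j}.
\]
By \eqref{factor}, $P_j/(Y-\theta b_j)$ is the Stieltjes transform of a measure of mass $n_j$. So any limit of $P_j$ as $\theta\to0$ is divisible by $P^0$. Hence $P_j\to n_jP^0$, and $P_j>0$ on $\R$ for small $\theta$.

For real $x$ there is then a root $y$ in each of the $r-1$ gaps between the $\theta b_j$. For large $|x|$, a sign change of $E_2$ shows that the other two roots are real, distinct and outside $[\theta b_1,\theta b_r]$. Near any bounded real interval, these two roots stay away from the inner ones. They solve a quadratic equation whose coefficients converge analytically to those at $\theta=0$. Its discriminant thus has two simple real zeros and no others. By continuity $Y$ is one of these two roots, which gives (R1) and (R2).

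\section{Higher orders in the $1/N$-expansion}

We now prove Theorem 1(a). Put $F_m=N\delta G_{i_m}(x_m)$. For a basic observable $O$, consider the joint cumulants
\[
C_n(O)=\langle N\delta O;F_1;\dots;F_n\rangle_c,\qquad n\ge0 .
\]
By Lemma \ref{inv} they are all $O(1)$. Every estimate below is uniform on compact sets of non-real arguments.

Insert $F=\exp\sum_m\alpha_mF_m$ in \eqref{loop}, divide by $\langle F\rangle$, and differentiate at $\alpha=0$. This gives
\begin{align}
\langle NS_i(\psi);F_1;\dots;F_n\rangle_c={}&\langle\pi_N(T_i\psi);F_1;\dots;F_n\rangle_c\nonumber\\
&+\frac2\beta\sum_{m=1}^n\big\langle\nabla^i_\psi G^N_{i_m}(x_m);(F_j)_{j\ne m}\big\rangle_c .
\label{cum}
\end{align}
For the functions $\psi$ in \eqref{e1}--\eqref{e3}, the first entries on the right are linear combinations of basic observables and of their Cauchy integrals. Indeed, a product of resolvents of one matrix is a Cauchy integral of a single resolvent. The only other terms occur in (C). They have the form $\lambda^j\xi^k/(x-\lambda)$ with $j+k<d_1$, or its mirror image, and division by $x-\lambda$ reduces them to basic observables. In particular, no trace of a longer alternating word in $M$ and $B$ ever appears.

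We write each of these entries as its limit plus $N^{-1}$ times a combination of quantities $N\delta O'$. The limits contribute to \eqref{cum} only for $n=0$ and $n=1$. For the quadratic terms in \eqref{tilde}, the product rule for cumulants gives
\begin{align*}
&\langle N\delta G\,\delta O';F_1;\dots;F_n\rangle_c=\frac1N\langle N\delta O';N\delta G;F_1;\dots;F_n\rangle_c\\
&\qquad+\frac1N\sum_{I\subset\{1,\dots,n\}}\langle N\delta G;(F_j)_{j\in I}\rangle_c\,\langle N\delta O';(F_j)_{j\notin I}\rangle_c .
\end{align*}
Applying $\ell_O$, we obtain an exact recursion
\begin{equation}
C_n=a_n+\frac1N{\cal K}_n\big(C_{n+1},\,C_n,\,C_{n-1},\,(C_kC_{n-k})_{0\le k\le n}\big).
\label{rec}
\end{equation}
Here $C_{-1}=0$, and $a_n=0$ for $n\ge2$. The functions $a_n$ and the linear operators ${\cal K}_n$ do not depend on $N$. The value of ${\cal K}_n$ on a compact set is bounded by its arguments on a larger compact set.

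If all $C_n$ have expansions with error $O(N^{-K})$, then \eqref{rec} gives expansions with error $O(N^{-K-1})$. Starting from $K=0$, this proves the expansion to all orders, and it calculates the coefficients recursively.

It remains to check the leading powers. We claim that for every $K$,
\[
C_n=O(N^{-\min(K,n-1)}),\qquad n\ge1 .
\]
This holds for $K=0$, and it is trivial for $n=1$. Suppose it holds for $K$, and let $n\ge2$. Every argument of ${\cal K}_n$ is $O(N^{-\min(K,n-2)})$. For the products with $1\le k\le n-1$, this follows from
\[
\min(K,k-1)+\min(K,n-k-1)\ge\min(K,n-2).
\]
So \eqref{rec} gives the claim for $K+1$. Hence $C_n=O(N^{1-n})$ for $n\ge1$. Take $O$ to be a green function. The one-level correlator is then $G_i+C_0/N$, and the $l$-level correlator is $N^{l-2}C_{l-1}$ for $l\ge2$. This proves Theorem 1(a).

\medskip
Finally we prove Theorem 1(c). By (a), the field $N\delta G_1$ converges to a gaussian field off the real axis. We need one bound near the axis.

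Let $\operatorname{Re}x$ be bounded and $0<\eta=|\im x|\le\eta_0$. For small $\eta_0$, the discriminant of $E(x,\cdot)$ has no zero in this region. The roots are therefore separated by a constant times a power of $\eta$. Eq.~\eqref{e1} at $y=Y^N(x)$ gives
\[
|E(x,Y^N(x))|=|(\delta P+e_1)(x,Y^N(x))|\le\Theta N^{-1}\eta^{-C}
\]
for all these $x$ simultaneously. By Lemmas \ref{small} and \ref{inv} and the mean value inequality, the random variable $\Theta$ can be chosen with moments bounded in $N$. We enlarge it so that $|\delta G_1|\le\Theta/N$ at $\eta=\eta_0$.

Take a large exponent $C'$. If $\Theta N^{-1}\eta^{-C'}$ is small, then $Y^N$ stays close to a single root along the vertical segment from height $\eta_0$ to $x$. That root is $Y$, and so $|\delta G_1(x)|\le C''\Theta N^{-1}\eta^{-C''}$. Otherwise the same bound follows from $|\delta G_1|\le2/\eta$, after enlarging $C''$.

Let $\tilde f$ be a compactly supported almost analytic extension of $f$. The Helffer--Sj\"ostrand formula expresses $\tr f(M)-N\int f\,d\mu_1$ as a constant times the area integral of $\bar\partial\tilde f(x)\,N\delta G_1(x)$. By the bound just proved, the part with $|\im x|<\eta$ tends to zero in $L^2$ as $\eta\to0$, uniformly in $N$. For fixed $\eta$, the remaining part converges to a gaussian variable. This proves Theorem 1(c).

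\section{Summary}

We have proved the complete $1/N$-expansion of the wide correlators for regular one-cut ensembles with polynomial potentials, in the presence of a source with finitely many distinct eigenvalues, a second matrix, or a term which breaks time reversal. The key fact is that the absence of poles on the physical sheets determines every unknown coefficient of the loop equation. The symmetry class enters only through the twisted contraction, the factor $2/\beta$ and, in the crossover, the additional insertion which produces the last term of \eqref{WC}. For the quartic double well with $t\le\sqrt2$, the results hold unconditionally for every $c>0$. Several cuts and real singular points of the spectral curve are not treated here.

\begin{thebibliography}{99}
\bibitem{AJM} J. Ambj{\o}rn, J. Jurkiewicz and Yu. Makeenko, Phys. Lett. B251 (1990) 517.
\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. B402 (1993) 613.
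\bibitem{I} C. Itoi, Universal wide correlators in non-gaussian orthogonal, unitary and symplectic random matrix ensembles, cond-mat/9611214.
\bibitem{J} K. Johansson, Duke Math. J. 91 (1998) 151.
\bibitem{BG} G. Borot and A. Guionnet, Commun. Math. Phys. 317 (2013) 447.
\bibitem{PM} A. Pandey and M. L. Mehta, Commun. Math. Phys. 87 (1983) 449.
\bibitem{DKK} J.-M. Daul, V. Kazakov and I. Kostov, Nucl. Phys. B409 (1993) 311.
\bibitem{E1} B. Eynard, Large $N$ expansion of the 2-matrix model, JHEP 01 (2003) 051.
\bibitem{E2} B. Eynard, \emph{Counting Surfaces} (Birkh\"auser, 2016).
\bibitem{EO} B. Eynard and N. Orantin, Commun. Number Theory Phys. 1 (2007) 347.
\bibitem{BEMP} M. Berg\`ere, B. Eynard, O. Marchal and A. Prats-Ferrer, JHEP 03 (2012) 098.
\bibitem{GZ} A. Guionnet and O. Zeitouni, J. Funct. Anal. 188 (2002) 461; 216 (2004) 230.
\bibitem{G} A. Guionnet, Commun. Math. Phys. 244 (2004) 527.
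\bibitem{GMS} A. Guionnet and E. Maurel-Segala, ALEA 1 (2006) 241; Ann. Probab. 35 (2007) 2160.
\bibitem{FG} A. Figalli and A. Guionnet, Acta Math. 217 (2016) 81.
\bibitem{BDK} P. Bleher, S. Delvaux and A. Kuijlaars, Comm. Pure Appl. Math. 64 (2011) 116.
\bibitem{DKM} M. Duits, A. Kuijlaars and M. Y. Mo, Mem. Amer. Math. Soc. 217 (2012), no. 1022.
\bibitem{He} Y. He, Mesoscopic linear statistics of Wigner matrices of mixed symmetry class, J. Stat. Phys. 175 (2019) 932.
\bibitem{Ca} C. Campbell, Counting fluctuations in the GOE-GUE crossover, arXiv:2611.29135.
\bibitem{Ma} A. Matytsin, Nucl. Phys. B411 (1994) 805.
\bibitem{KO} R. Kenyon and A. Okounkov, Acta Math. 199 (2007) 263.
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. 390 (2022) 1017.
\bibitem{HM} J. Huang and C. McSwiggen, Asymptotics of generalized Bessel functions and weight multiplicities via large deviations of radial Dunkl processes, Probab. Theory Relat. Fields (2024).
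\bibitem{BAG} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields 108 (1997) 517.
\end{thebibliography}

\end{document}
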